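# Update Clipping Squares the Step-Size of Adafactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adafactor combines a rank-1 estimate of the second moment with a clipping of the whole update. Its known convergence bounds depend on a regularization constant $\epsilon_1$, whose default value is $10^{-30}$. We ask which step-size schedules $\rho_k$ make full-batch Adafactor converge without help from this constant. For a broad class of vanishing schedules, we prove that it converges on every smooth strongly convex function if and only if $\sum_k\rho_k^2=\infty$. This reverses the square-summability condition of Robbins and Monro. The criterion follows from matching upper and lower bounds in terms of $\sqrt{mn}\sum_k\rho_k^2$ for an $n\times m$ parameter, and both bounds allow $\epsilon_1>0$. On $\frac12\|X\|_F^2$ with $\epsilon_1=0$, from open sets of initial points, the default schedule takes exponential time and the schedules $k^{-a}$ with $1/2<a<1$ converge to non-stationary points. Removing the factorization, or clipping entry by entry, restores convergence.

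## 1 Introduction

Adafactor [14] is a memory-efficient relative of Adam [6] for problems of the form
$$\min_{X\in\mathbb R^{n\times m}}f(X).$$
It keeps only the row and column sums of the averaged squared gradients. It also rescales the update whenever its root-mean-square exceeds a threshold.

Hong and Lin [5] proved the first convergence rates for this algorithm. For a fixed regularization constant $\epsilon_1>0$, their rates are optimal in the horizon up to logarithms. This suggests that the factorization and the clipping cost little. However, their full-batch theorem requires a step-size of order at most $\epsilon_1^3$, while the recommended values are $\epsilon_1=10^{-30}$ and $\rho_k=\min\{10^{-2},k^{-1/2}\}$. This leaves a basic question.

*When $\epsilon_1$ is negligible, which step-size schedules make noiseless Adafactor find the minimizer of a strongly convex function?*

One would expect $\rho_k\to0$ and $\sum_k\rho_k=\infty$ to suffice. They do not. Our results, for decay rates $\beta_{2,k}=1-k^{-c}$ with $0<c<1$, are as follows.

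- On every smooth strongly convex function, the error decays exponentially in $\sqrt{mn}\sum_k\rho_k^2$, down to a floor that vanishes with the step-size. The bound is uniform as $\epsilon_1\to0$.
- This time scale is sharp on $\frac12\|X\|_F^2$, including its dependence on the dimension. For $\epsilon_1=0$, convergence on the whole class is equivalent to $\sum_k\rho_k^2=\infty$. Without strong convexity, every polynomially decaying schedule fails.
- Exponential slowdown and convergence to non-stationary points both occur on open sets of initial points.
- Entrywise clipping, which needs no extra memory, restores the time scale $\sum_k\rho_k$.

Sections 2–4 give the background. Sections 5–7 state the results, and Section 8 summarizes the proof techniques. Full proofs are in the appendix.

## 2 Additional related work

**Convergence of adaptive methods.** Unfactored methods need little or no regularization. The bounds of [4] for Adam are logarithmic in the regularization constant, and [15, 16] analyze RMSProp without one. For factored methods, besides [5], there are continuous-time analyses with momentum [10]. We know of no earlier convergence bound for clipped Adafactor that is uniform in $\epsilon_1$.

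**Non-convergence and oscillation.** The counterexamples for Adam in [12] use changing or random losses. Closest to our lower bounds is the work of Parshakova et al. [11], who show that Muon fails on a nonsmooth convex function of a matrix diagonal. They maintain an oscillation through an alternating sum of step-sizes, a device that we also use. Our objective is smooth, and the length of each oscillating step depends on the whole history. Oscillations of adaptive methods are documented in [3]. Normalized gradient descent drifts along a manifold of minimizers at a speed quadratic in the step-size [1]. In our setting, the quadratic speed occurs where the gradient is large.

**Bounded iterations.** Lemma A.1 is in the spirit of the perceptron cycling theorem [2] and of Meshulam's theorem on products of projections [8]. Both bound the iterates whatever the order of the updates.

**Notations.** Norms are Euclidean or Frobenius, and $\odot$ is the entrywise product. We write $N=mn$ and $[N]=\{1,\dots,N\}$.

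## 3 Problem setup

Throughout, $m,n\ge2$, $f^*=\min f$, and $X_1$ is not a minimizer. We use the following assumptions.

- **(A1)** $\nabla f$ is $L$-Lipschitz.
- **(A2)** $f$ is $\mu$-strongly convex, with $\mu>0$.
- **(A3)** $\rho_k>0$ is non-increasing and $k\rho_k$ is non-decreasing. For some $k_*\ge1$, the sequence is constant on $k\le k_*$ and convex on $k\ge k_*$.

Assumption (A3) covers $\rho k^{-a}$ for $a\in[0,1]$ and the default schedule. It implies $\rho_{k+1}\ge\frac{k}{k+1}\rho_k$ and $\sum_k\rho_k=\infty$.

## 4 A review of Adafactor

We study the full-batch algorithm of [5, Algorithm 2], with threshold $d>0$ and $\beta_{2,k}=1-\gamma_k$. Here $\gamma_k=k^{-c}$, and $c\in(0,1)$ unless stated otherwise. For a sequence $v$, define
$$\mathsf A_1[v]=v_1,\qquad \mathsf A_k[v]=(1-\gamma_k)\mathsf A_{k-1}[v]+\gamma_kv_k.$$
Let $G_k=\nabla f(X_k)$ and $V_k=\mathsf A_k[G\odot G]+\epsilon_1\mathbf 1_{n\times m}$. Let $R_{k,i}$, $C_{k,j}$ and $S_k$ be the row sums, column sums and total sum of $V_k$. With $\tau=d\sqrt N$ and $h_k=\tau\rho_k$, the iteration is
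$$(U_k)_{ij}=(G_k)_{ij}\sqrt{\frac{S_k}{R_{k,i}C_{k,j}}},\qquad \eta_k=\min\Big\{\rho_k,\frac{h_k}{\|U_k\|}\Big\},\qquad X_{k+1}=X_k-\eta_kU_k.\tag{1}$$
We allow $\epsilon_1=0$ and set $(U_k)_{ij}=0$ whenever $(G_k)_{ij}=0$. Every step has length at most $h_k$. A step is *clipped* if $\|U_k\|\ge\tau$, and its length is then exactly $h_k$.

**The mechanism, informally.** Ignore the averaging and $\epsilon_1$. If $G=\operatorname{diag}(x,y)$, then
$$U=\sqrt{x^2+y^2}\,\operatorname{diag}(1/x,\,1/y),$$
so the smaller gradient receives the larger update. On a quadratic, a coordinate that has already converged oscillates with $|y|\approx\rho_k$, which makes $\|U\|\approx|x|/\rho_k$. Clipping then divides the whole update by this amount and leaves $\eta_k\approx\rho_k^2/|x|$.

## 5 Convergence bound uniform in the regularization

The proofs for this section are in Appendix A.

**Theorem 5.1.** *Let (A1)–(A3) hold, let $\epsilon_1\ge0$, and let $X_k$ be generated by (1). Define*
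$$\Lambda=(7L/\mu)^NL\tau^2,\qquad \Delta=f(X_1)-f^*+\Lambda\rho_1^2,$$
$$\mathcal G^2=2L\Delta+N\epsilon_1,\qquad \omega=\frac{\mu^2\min\{d,d^2\}\sqrt N}{12288\,\mathcal G^2}.$$
*Let $t_0$ be such that every $t\ge t_0$ satisfies*
$$t^c\ge128N,\qquad t^{1-c}\ge\log\Big(1+\frac{6144\,N\mathcal G^2}{(\mu d\rho_{2t})^2}\Big).\tag{2}$$
*Then, for all $t\ge t_0$ and $T\ge2t$,*
$$f(X_T)-f^*\le\Delta\exp\Big(-\omega\sum_{k=2t}^T\rho_k^2\Big)+\Lambda\rho_t^2.$$

Such a $t_0$ exists because $\rho_{2t}\ge\rho_1/(2t)$. It is polylogarithmic in $1/\rho_1$ as $\rho_1\to0$. The theorem puts no upper bound on the step-size, and none of its constants involves $1/\epsilon_1$.

**The two ingredients.** The next result shows that the condition $\sum_k\rho_k^2=\infty$ disappears if either ingredient is changed. Entrywise clipping is also used in Sophia [7].

**Proposition 5.2.** *Keep the assumptions and notation of Theorem 5.1.*

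*(a) Let $X_{k+1}=X_k-\rho_k\widehat U_k$, where $\widehat U_k$ is $U_k$ with each entry projected onto $[-d,d]$. Then, for $1\le t\le T$,*
$$f(X_T)-f^*\le\Delta\prod_{k=t}^{T-1}\Big(1+\frac{\mu\min\{1,d\}\rho_k}{\mathcal G}\Big)^{-1}+\Lambda\rho_t^2.$$

*(b) Keep the clipping in (1), but let $U_k=G_k/\sqrt{V_k}$ entrywise. Then $f(X_k)\to f^*$ whenever $\rho_k\to0$.*

## 6 A matching lower bound

For $p\ge2$, let $f_p(X)=\frac1p\sum_{ij}|x_{ij}|^p$, so that $f_2=\frac12\|X\|^2$. The proofs for this section are in Appendix B.

**Theorem 6.1.** *Let (A3) hold. There is a constant $K$, depending only on $c$ and $p$, with the following property. Suppose that $r>0$ and $T\in\mathbb N\cup\{\infty\}$ satisfy $\epsilon_1\le(d\rho_k)^{2p-2}$ for all $k\le T$, and*
$$K\sqrt N\,\max\Big\{d\Big(\frac{d\rho_1}{r}\Big)^{p-1},\ \sum_{k=1}^T\Big(\frac{d\rho_k}{r}\Big)^p\Big\}\le1.\tag{3}$$
*Then there is $y\in(0,2d\rho_1]$ such that Adafactor on $f_p$, started at $X_1=\operatorname{diag}(r,\,y\mathbf 1_{(n-1)\times(m-1)})$, satisfies $(X_k)_{11}\ge r/2$ for all $k\le T$. If $T=\infty$, the iterates converge to a non-stationary point.*

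Take $f=f_2$ and $d\le1$, with $\rho_1$ and $\epsilon_1$ small. Theorems 5.1 and 6.1 then agree up to constants. In the worst case, reducing a distance $r$ by a constant factor takes
$$d^2\sqrt{mn}\,\sum_k\rho_k^2\asymp r^2.$$

**Corollary 1.** *Let (A3) hold, with $\rho_k\to0$ and $\epsilon_1=0$.*

*(a) Adafactor converges to the minimizer of every $f$ satisfying (A1)–(A2), from every initial point, if and only if $\sum_k\rho_k^2=\infty$.*

*(b) If $\sum_k\rho_k^p<\infty$ for some $p\ge2$, then there are a convex $f$ satisfying (A1) and an initial point from which Adafactor converges to a non-stationary point.*

For the default schedule, the quartic $f_4$ already produces the failure in (b).

**Corollary 2.** *Let $f=f_2$, $\epsilon_1=0$ and $\rho_k=\rho k^{-a}$. Let $T(\rho)$ be the supremum, over $\|X_1\|\le1$, of the first time at which $\|X_k\|\le1/4$. As $\rho\to0$ with the other parameters fixed,*
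$$T(\rho)=\begin{cases}\Theta\big(\rho^{-2/(1-2a)}\big),&0\le a<1/2,\\ \exp\big(\Theta(\rho^{-2})\big),&a=1/2,\\ \infty,&1/2<a\le1.\end{cases}$$
*With entrywise clipping, $T(\rho)=O(\rho^{-1/(1-a)})$ for every $a\in[0,1)$.*

**Default hyper-parameters.** For fixed $\epsilon_1>0$ the slowdown eventually ends, because $\|U_k\|$ is bounded. It can nevertheless outlast any computation. Take $m=n=2$ and the values recommended in [14]:
$$d=1,\qquad c=0.8,\qquad \epsilon_1=10^{-30},\qquad \rho_k=\min\{10^{-2},k^{-1/2}\}.$$
For some $y\in(0,0.02]$, iteration (1) on $f_2$ from $\operatorname{diag}(400,y)$ keeps $(X_k)_{11}\ge200$ for $10^{30}$ steps. With entrywise clipping, this entry falls below $200$ within $10^5$ steps.

**The case $c=1$.** The best stochastic rate in [5] is obtained with $c=1$ and $\rho_k=\rho/\sqrt k$. For this choice, our construction gives $T(\rho)\ge\exp(\Omega(1/\rho))$.

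## 7 Slowdown on open sets

The initial point in Theorem 6.1 is tuned and block diagonal. We now remove both features. Call $x_{nm}$ the *corner*, the other entries of the last row and column the *border*, and the remaining entries the *bulk*.

**Theorem 7.1.** *Let $f=f_2$, let (A3) hold, and let $\rho_k\asymp k^{-a}$ with $a\in[1/2,1)$. There are $y^*,K,r_0>0$, depending only on $m,n,c,d$ and the schedule, with the following property. Let $r\ge r_0$, and let $X_1$ be any matrix with*

- *bulk entries in $[r,2r]$,*
- *border entries of absolute value at most $r^{-1/(1-a)}$,*
- *corner within $r^{-2}$ of $y^*$.*

*If $\epsilon_1\le\rho_T^2$ and $K\sum_{k\le T}\rho_k/\sqrt k\le r/2$, then during the first $T$ steps each bulk entry decreases monotonically, by a total of at most $K\sum_{k\le T}\rho_k/\sqrt k$. All other entries of $X_{T+1}$ have absolute value at most $h_{T+1}$.*

The proof is in Appendix C.

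**Consequences.** Let $\epsilon_1=0$. For the default schedule, the bulk moves by $O(\log T)$, so halving it takes $e^{\Omega(r)}$ steps. For $a>1/2$ and large $r$, it moves by $O(1)$ in total, and every initial point in the box leads to a non-stationary limit.

The second case includes the schedules $\rho_k=\rho_0/k^{1-c/2}$ of [5]. This does not conflict with their theorems for those schedules, which take $\epsilon_1>0$ and either omit the clipping or let the threshold grow.

## 8 Summary of proof challenges and techniques

**Challenge I. The descent lemma loses everything.** The progress per step is of order $\rho_k^2$, and so is the error term in the descent lemma. The preconditioner also has no upper bound.

**Solution.** We replace $f$ by a maximum of its partial minima over coordinate subsets, each with a suitable offset. This function contracts under every diagonally preconditioned step of bounded length. We then use strong convexity to show that at least half of the steps have $\eta_k\gtrsim\rho_k^2$.

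**Challenge II. The oscillation must persist.** If the oscillating entries land very near zero, the clipping switches off. As $\rho_k$ decreases, any fixed asymmetry in the oscillation pushes one of its endpoints toward zero.

**Solution (tuned start).** We use the intermediate value theorem to balance the oscillation at the final time, and then bound the asymmetry backward in time.

**Solution (open set).** Near zero, the corner loses a small part of its step to the other entries. This loss offsets the decrease of $\rho_k$ and creates a barrier at distance of order $\rho_k^2\sqrt k/r$ from zero. Outside the barrier, $\eta_k\lesssim\rho_k/\sqrt k$.

## 9 Conclusion

When the regularization is negligible, factorization and update clipping together square the worst-case step-size of Adafactor. The exact condition for convergence on smooth strongly convex functions becomes $\sum_k\rho_k^2=\infty$. Entrywise clipping removes this restriction.

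**Limitations.** The constant $\Lambda$ is exponential in $mn$, and we do not know whether this is necessary. The box in Theorem 7.1 is thin and the objective is separable, so we make no claim about how often the effect occurs in network training. We assume exact gradients and exact arithmetic. As in [5], we omit the scaling of the step by the size of the parameter. For $c=1$ we prove only a lower bound.

## A Proof detail for Section 5

### A.1 A Lyapunov function

**Lemma A.1.** *Let $f:\mathbb R^N\to\mathbb R$ satisfy (A1)–(A2). For $t\le k<T$, let $x_{k+1}=x_k-P_k\nabla f(x_k)$, where $P_k$ is diagonal with entries at least $\alpha_k\ge0$. If all these steps have length at most $h$, then*
$$f(x_T)-f^*\le(f(x_t)-f^*)\prod_{k=t}^{T-1}(1+\mu\alpha_k)^{-1}+(7L/\mu)^NLh^2.$$

*Proof.* Put $B=7L/\mu$. For $I\subseteq[N]$, let $F_I(x)=\min\{f(y):y_j=x_j\text{ for all }j\notin I\}$. Define
$$\Psi(x)=\max_{I\subseteq[N]}\Big\{F_I(x)-f^*-Lh^2\big(B^N-B^{|I|}\big)\Big\}.$$
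Then $f-f^*-Lh^2B^N\le\Psi\le f-f^*$. It therefore suffices to prove $(1+\mu\alpha_k)\Psi(x_{k+1})\le\Psi(x_k)$.

Write $x=x_k$, $x'=x_{k+1}$ and $g=\nabla f(x)$. Let $I$ attain the maximum at $x'$, and put $s=|I|$. Let $y$ attain $F_I(x')$, and put $w=\nabla f(y)$. Then $w$ vanishes on $I$, so $\langle w,x'-y\rangle=0$.

Comparing $I$ with $\emptyset$ gives $f(x')-f(y)\le Lh^2(B^s-1)$. For smooth convex functions, [9, Theorem 2.1.5] gives
$$\|\nabla f(x')-w\|^2\le2L\big(f(x')-f(y)-\langle w,x'-y\rangle\big).$$
Together with $\|g-\nabla f(x')\|\le Lh$ and Cauchy–Schwarz, this yields
$$\|g-w\|^2\le L^2h^2\Big(1+\sqrt{2(B^s-1)}\Big)^2\le3L^2h^2B^s.$$

For $j\notin I$, strong convexity gives $F_{I\cup\{j\}}(x')\ge f(y)-w_j^2/(2\mu)$. Comparing $I$ with $I\cup\{j\}$, we get
$$w_j^2\ge2\mu Lh^2(B-1)B^s\ge12L^2h^2B^s\ge4\|g-w\|^2.$$
Hence $w_jg_j\ge w_j^2/2$ for every $j\in[N]$. Convexity and $w|_I=0$ give $F_I(x)\ge F_I(x')+\langle w,x-x'\rangle$. Therefore
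$$\Psi(x)-\Psi(x')\ge\langle w,P_kg\rangle\ge\frac{\alpha_k}2\|w\|^2\ge\mu\alpha_k\big(f(y)-f^*\big)\ge\mu\alpha_k\Psi(x').\qquad\square$$

Since $R_{k,i},C_{k,j}\le S_k$, the lemma applies to (1) with $\alpha_k=\eta_k/\sqrt{S_k}$ and $h=h_t$. Taking $t=1$ gives, for all $k$,
$$f(X_k)-f^*\le\Delta,\qquad\|G_k\|^2\le2L\Delta,\qquad S_k\le\mathcal G^2.\tag{4}$$

### A.2 Bounding the clipped step-size from below

**Lemma A.2.** *For $t\ge t_0$, at least $t/2$ indices $k\in[t,2t)$ satisfy $\mu\alpha_k\ge8\omega\rho_k^2$.*

*Proof.* **Step 1: Selecting the indices.** Put $\nu=\mu d\rho_{2t}/4$ and $\zeta=\nu^2/(384N)$. Let $v_{k,i}=\sum_j(G_k)_{ij}^2$ and $\tilde R_{k,i}=R_{k,i}+\zeta$. Since $\tilde R_{k-1,i}\ge m\epsilon_1+\zeta$, the averaging recursion gives
$$(1-\gamma_k)\tilde R_{k-1,i}+\gamma_kv_{k,i}\le\tilde R_{k,i}\le\tilde R_{k-1,i}+\gamma_kv_{k,i}.\tag{5}$$
We use the standard logarithmic telescoping argument, as in [4]. For $k\ge t$ we have $\gamma_k\le1/2$, so
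$$\gamma_k\frac{v_{k,i}}{\tilde R_{k,i}}\le1-\frac{(1-\gamma_k)\tilde R_{k-1,i}}{\tilde R_{k,i}}\le\log\frac{\tilde R_{k,i}}{\tilde R_{k-1,i}}+2\gamma_k.$$
Summing and using (2) and (4),
$$\sum_{k=t}^{2t}\frac{v_{k,i}}{\tilde R_{k,i}}\le2t^c\Big(\log(1+\mathcal G^2/\zeta)+2(t+1)t^{-c}\Big)\le8t.$$
Thus $Q_k=\sum_iv_{k,i}/\tilde R_{k,i}$ exceeds $64n$ for at most $t/8$ indices in $[t,2t]$. Its column analogue $Q'_k$ exceeds $64m$ for at most $t/8$ indices. Hence at least $t/2$ indices $k\in[t,2t)$ satisfy
$$Q_k,Q_{k+1}\le64n,\qquad Q_k',Q'_{k+1}\le64m.$$
Fix such a $k$.

**Step 2: Removing the shift $\zeta$.** By (2), $\gamma_{k+1}v_{k+1,i}\le\tilde R_{k+1,i}/2$. Then (5) gives $\tilde R_{k+1,i}\le2\tilde R_{k,i}$. With $M_i=\max\{v_{k,i},v_{k+1,i}\}$, we obtain $\sum_iM_i/\tilde R_{k,i}\le192n$.

Call row $i$ *active* if $M_i>\nu^2$. An active row has $\tilde R_{k,i}\ge\nu^2/(192n)\ge2\zeta$, and so $R_{k,i}\ge\tilde R_{k,i}/2$. Put $E_{ij}=|(G_k)_{ij}|\,|(G_k-G_{k+1})_{ij}|$. Cauchy–Schwarz gives $\sum_jE_{ij}\le2M_i$. Treating columns in the same way,
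$$\sum_{i\text{ active}}\sum_j\frac{E_{ij}}{R_{k,i}}\le768n,\qquad\sum_{j\text{ active}}\sum_i\frac{E_{ij}}{C_{k,j}}\le768m.\tag{6}$$

**Step 3: Using strong convexity.** If step $k$ is clipped, it has length $h_k$, so
$$\mu h_k^2\le\langle G_k-G_{k+1},\eta_kU_k\rangle.$$
On the entries lying in an inactive row or column, $G_k-G_{k+1}$ has norm at most $2\nu\sqrt{m+n}\le2\nu\sqrt N\le\mu h_k/2$. These entries contribute at most $\mu h_k^2/2$. By Cauchy–Schwarz and (6), the other entries contribute at most $768\sqrt N\,\eta_k\sqrt{S_k}$. Hence
$$\alpha_k\ge\frac{\eta_k\sqrt{S_k}}{\mathcal G^2}\ge\frac{\mu d^2\sqrt N\rho_k^2}{1536\,\mathcal G^2}.$$
If the step is not clipped, then $\alpha_k\ge\rho_k/\mathcal G\ge\mu d\sqrt N\rho_k^2/\mathcal G^2$, because $\mathcal G\ge\mu h_k$. $\square$

### A.3 Proof of Theorem 5.1

Since $\mathcal G\ge\mu h_k$, we have $8\omega\rho_k^2\le1$. The indices in Lemma A.2 therefore satisfy $\log(1+\mu\alpha_k)\ge4\omega\rho_k^2$. For every $s\ge t_0$, it follows that
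$$\sum_{k=s}^{2s-1}\log(1+\mu\alpha_k)\ge2s\omega\rho_{2s}^2\ge\omega\sum_{k=2s}^{4s-1}\rho_k^2.$$
Sum this over $s=t,2t,\dots,2^{J-1}t$, where $2^Jt\le T<2^{J+1}t$. Lemma A.1 and (4) then give the result. $\square$

### A.4 Proof of Proposition 5.2

Both variants take diagonally preconditioned steps of length at most $h_k$, so (4) still holds. For (a), apply Lemma A.1 with $\alpha_k=\min\{1,d\}\rho_k/\mathcal G$.

For (b), take $\alpha_k=\eta_k/\mathcal G$. Each entry of $V_k$ is either always zero or eventually positive. In the second case, $V_k\ge(1-\gamma_k)V_{k-1}$ shows that it is at least $\exp(-O(k^{1-c}))$. The telescoping in Step 1, applied to single entries with $\zeta=0$, then gives $\sum_{k=t}^{2t}\|U_k\|^2=O(t)$.

Thus $\eta_k/\rho_k$ is bounded below by a positive constant on half of every late dyadic block. Hence $\sum_k\alpha_k=\infty$. Let $T\to\infty$ and then $t\to\infty$ in Lemma A.1. $\square$

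## B Proof detail for Section 6

### B.1 Technical lemmas

**Lemma B.1.** *Under (A3), there is a sequence $\pi_k\in[\rho_k/4,3\rho_k/4]$ with $\pi_k+\pi_{k+1}=\rho_k$.*

*Proof.* For $k\ge k_*$, put
$$\pi_k=\frac{\rho_k}2+\frac12\sum_{j\ge k}(-1)^{j-k}(\rho_j-\rho_{j+1}).$$
The differences decrease to zero, so the series lies in $[0,\rho_k-\rho_{k+1}]\subseteq[0,\rho_k/2]$. The identity follows by cancellation. For $k<k_*$, define $\pi_k=\rho_k-\pi_{k+1}$ backward. This preserves the range because $\rho_k=\rho_{k+1}$. $\square$

**Lemma B.2.** *Write $\mathsf A_k[v]=\sum_{j\le k}\lambda_{k,j}v_j$. The weights sum to one and are non-decreasing in $j$. Under (A3), for each $s>0$ there is $K_{c,s}$ such that*
$$\mathsf A_k[\rho^s]\le\rho_{\lfloor k/2\rfloor+1}^s+\rho_1^se^{-k^{1-c}/2}\le K_{c,s}\,\rho_k^s.\tag{7}$$

*Proof.* The sum is one by induction, and $\lambda_{k,j+1}/\lambda_{k,j}=j^c/((j+1)^c-1)\ge1$. The indices $j\le k/2$ have total weight $\prod_{k/2<l\le k}(1-\gamma_l)\le e^{-k^{1-c}/2}$. Finally, $\rho_{\lfloor k/2\rfloor+1}\le2\rho_k$ and $\rho_1\le k\rho_k$. $\square$

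### B.2 Constructing a persistent oscillation

Put $q=p-1$ and $b_k=h_k/\sqrt{(m-1)(n-1)}$, so that $d\rho_k\le b_k\le2d\rho_k$. Define
$$\xi_k=\frac{16^q\big(\mathsf A_k[b^{2q}]+2\epsilon_1\big)}{r^qb_k^q}.$$

**Proposition B.3.** *Let (A3) hold, $c\in(0,1]$ and $T\le\infty$. Suppose that, for all $k\le T$,*
$$\tau\xi_k\le1,\qquad\sum_{j=1}^Th_j\xi_j\le\frac r2,\qquad\sum_{j=k}^T\rho_j\xi_j^2\le\frac{\rho_k}4.\tag{8}$$
*Then Adafactor on $f_p$ has an orbit $X_k=\operatorname{diag}(x_k,(-1)^{k-1}s_k\mathbf 1)$ such that $x_1=r$ and, for $k\le T$, $x_k$ is non-increasing, $x_k\ge r/2$ and $s_k\in[b_k/8,b_k]$.*

*Proof.* **Step 1: An auxiliary system.** Start from $x_1=r$ and any $\sigma_1\in\mathbb R$. At time $k$, let $s_k$ be the projection of $\sigma_k$ onto $[b_k/8,b_k]$. Compute $U_k$ and $\eta_k$ by (1) from the gradients $G_j=\operatorname{diag}(x_j^q,s_j^q\mathbf 1)$, $j\le k$. Write $b_k-\delta_k$ for the common entry of the lower block of $\eta_kU_k$, and set
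$$x_{k+1}=x_k-\eta_k(U_k)_{11},\qquad\sigma_{k+1}=b_k-\delta_k-\sigma_k.$$

Suppose that $x_1\ge\dots\ge x_k\ge r/2$. Then $R_{k,1},C_{k,1},S_k\ge x_k^{2q}$. The other row sums are at most $(m-1)(\mathsf A_k[b^{2q}]+2\epsilon_1)$, and the other column sums are at most $(n-1)(\mathsf A_k[b^{2q}]+2\epsilon_1)$.

Let $z=(U_k)_{11}$, and let $u$ be the norm of the lower block of $U_k$. Then
$$\max\{1,z\}\le\frac{\sqrt{S_k}}{x_k^q},\qquad u\ge\frac{s_k^q\sqrt{S_k}}{\mathsf A_k[b^{2q}]+2\epsilon_1},\qquad\text{so}\quad\frac{\max\{1,z\}}u\le\xi_k.$$
By (8), $u\ge\tau$ and the step is clipped. Therefore
$$0\le x_k-x_{k+1}\le h_k\xi_k,\qquad0\le\delta_k=b_k\Big(1-\frac u{\sqrt{u^2+z^2}}\Big)\le\frac{b_k\xi_k^2}2.$$
By (8) again, $x_{k+1}\ge r/2$. By induction, these bounds hold for every $\sigma_1$ and every $k\le T$. All the quantities are continuous in $\sigma_1$.

**Step 2: Choosing $\sigma_1$.** Let $T<\infty$ and $e_k=\sigma_k-(b_1/\rho_1)\pi_k$. Lemma B.1 gives $e_{k+1}=-e_k-\delta_k$. Thus $e_{T+1}$ differs from $(-1)^Te_1$ by a bounded continuous function of $\sigma_1$, and it vanishes for some $\sigma_1$. For that choice, (8) gives
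$$|e_k|\le\sum_{j=k}^T\delta_j\le b_k/8.$$
Hence $\sigma_k\in[b_k/8,7b_k/8]$, and $s_k=\sigma_k$ for all $k\le T$. The second moments do not depend on signs, so the matrices in the statement form a true orbit.

If $T=\infty$, consider the sets $\{\sigma_1:\sigma_k\in[b_k/8,b_k]\text{ for all }k\le T'\}$ with $T'$ finite. They are nonempty, compact and nested. Take $\sigma_1$ in their intersection. $\square$

### B.3 Proof of Theorem 6.1

By (7) and the bound on $\epsilon_1$, we have $\xi_k\le K_0(d\rho_k/r)^q$ for some $K_0\ge1$ depending only on $c$ and $p$. Take $K=4K_0^2$. Then (3) gives the first two conditions in (8), and also $d\rho_k\le r$. Since $2q\ge p$,
$$\sum_{j=k}^T\rho_j\xi_j^2\le\rho_kK_0^2\sum_{j=1}^T(d\rho_j/r)^p\le\rho_k/4.$$
Now apply Proposition B.3. If $T=\infty$, then $s_k\to0$ and $x_k$ decreases to a limit of at least $r/2$. $\square$

### B.4 Proofs of the corollaries and examples

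**Corollary 1.** If $\sum_k\rho_k^2=\infty$, let $T\to\infty$ and then $t\to\infty$ in Theorem 5.1. If $\sum_k\rho_k^p<\infty$, apply Theorem 6.1 with $T=\infty$ and $r$ large. The case $p=2$, which is the summability condition of [13], completes (a).

For (b), all entries of the orbit stay in $[-r,r]$. Outside this interval, continue $|t|^p/p$ by its second-order Taylor polynomials at $\pm r$. The resulting function is convex, satisfies (A1), and has the same orbit. $\square$

**Corollary 2.** For the lower bounds, use Theorem 6.1 with $r=3/4$. For small $\rho$ we have $\|X_1\|\le1$, and $\|X_k\|\ge3/8$ as long as $\rho^2\sum_{j\le k}j^{-2a}$ stays below a fixed constant.

For the upper bounds, take $\rho$ small enough that $\Lambda\rho^2\le1/64$. Uniformly over $\|X_1\|\le1$, we then have $\Delta\le1$, $\omega$ bounded below, and $t_0$ polylogarithmic in $1/\rho$. Theorem 5.1 gives $f(X_T)\le1/32$ once $\rho^2\sum_{k=2t_0}^Tk^{-2a}$ exceeds a fixed constant. Evaluating the sums gives the three cases. The last claim follows in the same way from Proposition 5.2(a). $\square$

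**Default hyper-parameters.** Here $b_k=h_k=2\rho_k$, $r=400$ and $T=10^{30}$. For $k\le10^4$ we have $\mathsf A_k[b^2]=b_k^2$. For larger $k$, (7) and $ke^{-k^{0.2}/2}\le10^5e^{-5}$ give $\mathsf A_k[b^2]\le2.1\,b_k^2$. Also $2\epsilon_1\le b_k^2/2$ for $k\le T$, so $\xi_k\le\rho_k/4$. Condition (8) now follows from
$$\sum_{k\le T}\rho_k^2\le61,\qquad\sum_{j\ge k}\rho_j^3\le3\rho_k.$$
With entrywise clipping, $(U_k)_{11}\ge(X_k)_{11}/\sqrt{R_{k,1}}\ge0.49$ as long as $(X_k)_{11}\ge200$. The claim follows from $\sum_{k<10^5}\rho_k>500$.

**The case $c=1$.** With $\rho_k=\rho/\sqrt k$, we have $\mathsf A_k[b^2]\le b_k^2\log(eT)$ for $k\le T$. Hence $\xi_k\le32d\rho_k\log(eT)/r$. Moreover,
$$\sum_{k\le T}\rho_k^2\le\rho^2\log(eT),\qquad\sum_{j\ge k}\rho_j^3\le3\rho^2\rho_k.$$
So (8) holds with $r=3/4$ whenever $\rho\log(eT)$ is below a constant depending on $d$ and $N$.

## C Proof detail for Theorem 7.1

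### C.1 Preliminary

Here $G_k=X_k$. Let $y_k$ be the corner of $X_k$, and put
$$s_k=|y_k|,\qquad\delta_k=h_k-|y_{k+1}-y_k|,\qquad y^*=\tau\pi_1,$$
$$k_1=\lceil r^2\rceil,\qquad\ell_k=\frac{\theta h_k^2\sqrt k}r.$$
The constant $\theta>0$ is chosen in C.2. Constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $m,n,c,d$ and the schedule. In particular, they do not depend on $\theta$. The symbol $o(\cdot)$ refers to $r\to\infty$ with $\theta$ fixed, uniformly in $k$ and $X_1$.

Since $h_k\asymp k^{-a}$ with $1/2\le a<1$,
$$kh_k^2\lesssim1,\qquad\ell_k=o(h_k),\qquad h_k/k=o(\ell_k)\ \text{ for }k\ge k_1-1.\tag{9}$$

For large $r$, we prove the following by induction on $k\le T+1$.

1. For $j\le k$, the bulk entries of $X_j$ lie in $[r/2,2r]$.
2. For $j\le k$, the border entries of $X_j$ have absolute value at most $\min\{h_j,r^{-1/(1-a)}\}$.
3. For $j\le k$, we have $\ell_j\le s_j\le h_j$. If also $j\le k_1$, then $s_j\ge h_j/8$.
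4. For $j<k$, we have $s_j+s_{j+1}=h_j-\delta_j\ge h_j/2$.

These hold for $k=1$ by Lemma B.1 and (9). Assume that they hold for some $k\le T$.

### C.2 Estimating the update

The following estimates hold at time $k$ and, for the same reasons, at all earlier times.

For $k\ge2$, Lemma B.2 and property 4 give
$$2\mathsf A_k[s^2]\ge\sum_{j<k}\lambda_{k,j}(s_j^2+s_{j+1}^2)\ge(1-2^{-c})h_k^2/8.$$
For $k=1$, we use $s_1\ge h_1/8$ instead. Combining this with (7), properties 1–3 and $\epsilon_1\le\rho_k^2$, we get
$$R_{k,n}\asymp C_{k,m}\asymp h_k^2,\qquad S_k\asymp R_{k,i}\asymp C_{k,j}\asymp r^2\quad(i<n,\ j<m).$$

Thus the bulk entries of $U_k$ are $\asymp1$, and its border entries are $\lesssim1$ in absolute value. The corner satisfies
$$u_k:=|(U_k)_{nm}|\asymp rs_k/h_k^2.$$
By property 3, $u_k\gtrsim\theta\sqrt k$ always, and $u_k\gtrsim r$ if $k\le k_1$. Hence $1/u_k=o(1)$, and the step is clipped.

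Write $\|U_k\|^2=u_k^2+z_k^2$, where $z_k\asymp1$. Then
$$\eta_k\asymp\frac{h_k}{u_k}\lesssim\frac{h_k}{\theta\sqrt k},\qquad\delta_k=h_k\Big(1-\frac{u_k}{\sqrt{u_k^2+z_k^2}}\Big)\asymp\frac{h_k}{u_k^2}\asymp\frac{h_k^5}{r^2s_k^2}.\tag{10}$$
In particular, $\delta_k=o(h_k)$ and $\delta_k\lesssim h_k/(\theta^2k)$.

Let $\kappa>0$ be a constant, independent of $\theta$, for which (10) gives $\delta_k\ge\kappa h_k^5/(r^2s_k^2)$. We fix $\theta=\sqrt{\kappa/8}$.

### C.3 The induction step

**The bulk.** By (10), each bulk entry decreases at step $k$ by a positive amount of at most $K\rho_k/\sqrt k$. This defines $K$. The assumption on $T$ then gives property 1 at time $k+1$.

**The border.** Each border entry is multiplied by $1-\varphi$, where $\varphi\asymp\eta_k/h_k\asymp1/u_k$. Thus $h_k/r\lesssim\varphi\le1$, and the absolute value does not increase.

If $\varphi\ge1/k$, the new absolute value is at most $(1-1/k)h_k\le h_{k+1}$. Otherwise $kh_k\lesssim r$, so $k\lesssim r^{1/(1-a)}$ and $h_{k+1}\gtrsim r^{-a/(1-a)}$. For large $r$, this gives $h_{k+1}\ge r^{-1/(1-a)}$. Property 2 follows in both cases.

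**The corner.** Put $\sigma=h_k-\delta_k-s_k$, so that $y_{k+1}=-\operatorname{sign}(y_k)\,\sigma$. It suffices to show that $\sigma$ satisfies the bounds in property 3 at time $k+1$. Then $s_{k+1}=\sigma$, and property 4 follows from $\delta_k=o(h_k)$.

Suppose first that $k<k_1$. By (10), $\delta_j\lesssim h_j^3/r^2$ for $j\le k$, and $\sum_jh_j^3<\infty$. Lemma B.1 and property 4 give
$$|\sigma-\tau\pi_{k+1}|\le r^{-2}+\sum_{j\le k}\delta_j\lesssim r^{-2}.$$
This is $o(h_{k+1})$, because $h_{k+1}\ge h_{k_1}\gtrsim r^{-2a}$. Hence $\ell_{k+1}\le h_{k+1}/8\le\sigma\le h_{k+1}$.

Now suppose that $k\ge k_1$. By (9), $\sigma\le h_k-\ell_k\le(1-1/k)h_k\le h_{k+1}$. For the lower bound, property 4 and (A3) give
$$\sigma\ge s_{k-1}+\delta_{k-1}-\delta_k-\frac{h_{k-1}}k.\tag{11}$$
We also have
$$\ell_{k+1}\le\ell_{k-1}\Big(1+\frac1{k-1}\Big)=\ell_{k-1}+o(h_k/k).\tag{12}$$

*Case 1: $s_{k-1}\ge2\ell_{k-1}$.* By (9) and (10), both negative terms in (11) are $o(\ell_{k-1})$. So $\sigma\ge(2-o(1))\ell_{k-1}\ge\ell_{k+1}$.

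*Case 2: $s_{k-1}<2\ell_{k-1}$.* The choice of $\theta$ gives
$$\delta_{k-1}\ge\frac{\kappa h_{k-1}}{4\theta^2(k-1)}\ge\frac{2h_{k-1}}k.$$
Also $s_k=h_{k-1}-\delta_{k-1}-s_{k-1}\ge h_k/2$, since both subtracted terms are $o(h_{k-1})$. Then (9) and (10) give $\delta_k\lesssim h_k^3/r^2=o(h_k/k)$. By (11) and (12),
$$\sigma\ge\ell_{k-1}+(1-o(1))\frac{h_k}k\ge\ell_{k+1}.$$

This completes the induction. Summing the bulk decrements, and using properties 2 and 3 at time $T+1$, proves Theorem 7.1. $\square$
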